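# The Price of Exact Conservation: Size of Riemann Tensor Neural Networks With and Without Redundant Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemann Tensor Neural Networks (RTNNs) conserve mass and momentum exactly by differentiating a learned potential twice. A potential is an integral of the field, so it might need a far larger network than the field does. We show that on a cube of space-time dimension $n\ge3$ it does not. Let $U$ be any symmetric-matrix-valued tanh network of size $N$, with $C^2$ norm at most $\Lambda\ge1$ on a fixed neighbourhood of the cube, and let $0<\delta<1$. We construct a tanh RTNN $S_\theta$ of size $O_n(N+\log(2\Lambda/\delta))$, with large but controlled weights, such that
$$\|S_\theta-U\|_{L^p}\le C_n\|\operatorname{Div}U\|_{L^p}+\delta\qquad\text{for all }1\le p\le\infty .$$
Each value of its potential uses a bounded number of evaluations of $U$. The construction relies on the outputs of the RTNN that appear redundant. If only the diagonal potentials are kept, as is automatic for $n=2$, then a simulation with polynomial size and polynomial log-weights exists if and only if $\#\mathsf P\subseteq\mathsf{FP/poly}$.

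## 1 Introduction

**Soft and Hard Conservation.** Many equations of continuum mechanics state that a symmetric space-time tensor has zero divergence [25]. A physics-informed neural network (PINN) outputs the physical fields and penalizes this divergence [22]. A hard-constrained network outputs a potential and obtains a conservative field by differentiation. Richter-Powell, Lipman and Chen developed this approach for mass conservation [23]. Jnini, Breschi and Vella extended it to divergence-free symmetric tensors (DFSTs) with the RTNN architecture [15].

**The Cost of a Potential.** Universal approximation says that some RTNN comes close to a given conservative field. It does not say how that RTNN compares in size with a good PINN for the same field. There is reason to expect a large gap. The usual formulas for a potential integrate the field, and integrating an easily computed function is $\#\mathsf P$-hard in general [11].

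**Redundant Outputs.** An RTNN has more outputs than it needs for universality. The authors of [15] note this overparameterization and suggest setting some outputs to zero. We find that the size question turns on this choice.

**Our Contributions.** All results concern the unit cube in a fixed dimension $n$, which includes time.

1. **Potentials from a Bounded Number of Samples.** For $n\ge3$ and any $C^2$ symmetric field $U$, we construct a potential whose value at each point combines a bounded number of samples of $U$. The resulting DFST differs from $U$ in $L^p$ by at most a constant times the conservation residual of $U$, plus any prescribed $\delta>0$. The number of samples depends only on $n$ (Theorem 2.2).

2. **Exact Conservation at Constant-Factor Cost.** For $n\ge3$, every tanh network can be converted into a tanh RTNN with this error bound. Size and depth grow by a constant factor plus a term logarithmic in the $C^2$ norm and in $1/\delta$ (Theorem 2.3).

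3. **The Cost of Pruning.** For every $n\ge2$, RTNNs restricted to diagonal potentials admit a conversion with polynomial size and polynomial log-weights exactly when $\#\mathsf P\subseteq\mathsf{FP/poly}$ (Theorem 2.4). That inclusion would collapse the polynomial hierarchy [16]. For deterministic black-box conversion in the uniform norm, the separation is unconditional (Proposition 2.5).

### 1.1 Related works

**Approximation under Hard Constraints.** Universality is addressed in [15, 23]. He, Liu and Tian obtain optimal approximation rates for divergence-free linearized networks [14]. The networks of [21] are made periodic and divergence-free through a truncated Leray projector. Stress potentials are used for neural models of solids in [18]. The approximation theorems among these works concern classes of target functions. We compare the two architectures network by network, at any depth. We know of no earlier comparison of this kind for conservation constraints.

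**Stress Potentials.** The diagonal potentials are Maxwell's stress functions, and in three dimensions the full set is Beltrami's; see [13]. Potentials on curved backgrounds are constructed in [7, 17]. Those works concern existence and differential order rather than the cost of evaluating a potential.

**Sources of the Techniques.** Our change of gauge is a lattice analogue of the Federer–Fleming deformation [10]. It is written with commuting tensor-product operators, as in spline discretizations of differential complexes [3, 5]. Evaluating a repaired object through a few queries is the viewpoint of local reconstruction [24]. Digit extraction by networks comes from [2, 26]. Emulating arithmetic by smooth neurons is standard [8, 19]. The counting reduction follows the idea of Friedman [11]. The new step is to combine disjoint force-carrying struts with a separate gauge for each grid cell, so that no long sum is ever evaluated.

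## 2 Background and Theory

**Notation (Preliminaries).** Let $Q=[0,1]^n$. Matrices carry the Frobenius norm, and $(\operatorname{Div}U)^a=\sum_b\partial_bU^{ab}$. Constants $C$ depend only on $n$ unless stated otherwise. We write
$$\|U\|_*=\|U\|_{C^2([-1,2]^n)} .$$
A *tanh network* is a layered perceptron with tanh hidden units and an affine output layer. Its *size* is the number of neurons plus the number of nonzero weights. Biases count as weights. If $U$ has size $N$, depth $d$ and weights bounded by $2^w$ with $w\ge1$, the chain rule gives
$$\log(1+\|U\|_*)\le Cd\,(w+\log N).\tag{1}$$

**Definition 2.1 (Full and Diagonal RTNNs).** A *potential* is a field $K^{aibj}$ with
$$K^{aibj}=-K^{iabj}=-K^{aijb}=K^{bjai}.$$
It generates the symmetric, divergence-free field
$$(\mathcal BK)^{ab}=\sum_{i,j}\partial_i\partial_jK^{aibj}.$$
An *RTNN* is a field $S_\theta=\mathcal BK_\theta$, where a tanh network outputs the independent components of $K_\theta$ [15]. Its size, depth and weights are those of that network.

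A potential, or an RTNN, is *diagonal* if its only nonzero independent components are $\phi_{ab}=K^{abab}$. In that case
$$S^{ab}=-\partial_a\partial_b\phi_{ab}\quad(a\neq b),\qquad S^{aa}=\sum_{b\ne a}\partial_b^2\phi_{ab}.\tag{2}$$

For $n=2$ every potential is diagonal. In any dimension, diagonal potentials already represent all smooth DFSTs on $Q$. One integrates (2) and adds terms for the values on the faces.

**Proposed Approach.** We cut a field into contributions from small cells and extend each contribution to an exact DFST. Each extension has many potentials, differing by a *gauge* field in the kernel of $\mathcal B$. For $n\ge3$ we can choose these potentials so that only boundedly many are nonzero at any point.

### 2.1 Constructing Potentials from a Bounded Number of Samples

**Theorem 2.2 (Sparse Potentials).** *Let $n\ge3$. There are constants $q$ and $C$, depending only on $n$, with the following property. For every $\Lambda\ge1$ and $\delta\in(0,1)$ there is a linear map $U\mapsto K[U]$, from symmetric fields on $[-1,2]^n$ to $C^2$ potentials, such that:*

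1. *Each value $K[U](x)$ is a linear function of the values of $U$ at no more than $q$ points. The points and coefficients depend only on $x$, $\Lambda$ and $\delta$.*
2. *If $\|U\|_*\le\Lambda$, then $S=\mathcal BK[U]$ satisfies*
$$\|S-U\|_{L^p(Q)}\le C\|\operatorname{Div}U\|_{L^p(Q)}+\delta\qquad\text{for all }1\le p\le\infty.\tag{3}$$

*Proof.* See Appendix A.1.

### 2.2 Simulation Theorem for RTNN

**Theorem 2.3 (From Soft to Exact Conservation).** *Let $n\ge3$. Let $U$ be a symmetric-matrix-valued tanh network of size $N$ and depth $d$, with weights bounded by $2^w$, $w\ge1$. Let $\Lambda\ge\max(1,\|U\|_*)$, let $\delta\in(0,1)$, and put $\ell=\log_2(2\Lambda/\delta)$. Then there is an RTNN $S=S_\theta$ satisfying (3), with*
$$\text{size}\le C(N+\ell),\qquad\text{depth}\le C(d+\ell),\qquad\text{weights bounded by }2^{C(N+w+\ell)^C}.$$

*Proof.* See Appendix A.2.

The first term on the right of (3) is the quantity that a PINN penalizes. By (1), the additive cost can be taken to be $O(d(w+\log N)+\log(1/\delta))$.

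### 2.3 The Cost of Removing Redundant Potentials

Recall that $\#\mathsf P$ consists of the functions that count accepting witnesses of polynomial-time verifiers. The class $\mathsf{FP/poly}$ consists of the functions computed by polynomial-size Boolean circuits; see [1].

**Theorem 2.4 (Diagonal RTNNs).** *Fix $n\ge2$. The following are equivalent.*

*(a) There is a constant $C$ with the following property. Let $U$ be any symmetric-matrix-valued tanh network of size $N$ with weights bounded by $2^w$, $w\geq 1$, and let $\delta\in(0,1)$. Then some diagonal RTNN satisfies (3), has size at most $J$, and has weights bounded by $2^J$, where $J=(N+w+\log_2(2/\delta))^C$.*

*(b) Statement (a) holds when restricted to $p=1$ and to networks with $\operatorname{Div}U=0$ identically.*

*(c) $\#\mathsf P\subseteq\mathsf{FP/poly}$.*

The equivalence shows that a complexity assumption cannot be avoided in this lower bound. None is needed if $U$ is available only through samples.

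**Proposition 2.5 (Sample Lower Bound).** *Let $n\ge2$. Suppose a deterministic rule assigns to each divergence-free symmetric field $U$ with $\|U\|_*\le\Lambda$ a diagonal $C^2$ potential $K$ with $\|\mathcal BK-U\|_{L^\infty(Q)}\le\delta$. If each value of $K$ is obtained from at most $q\ge1$ adaptively chosen samples of $U$, then $q\ge C^{-1}\sqrt{\Lambda/\delta}$.*

*Proofs.* See Appendix A.3.

## 3 Methodology and Applications

### 3.1 Implementation and Practical Considerations

The RTNN of Theorem 2.3 has three stages.

1. It reads $O(\ell)$ binary digits of its input and computes a bounded list of sample points.
2. It evaluates copies of $U$ at those points.
3. It combines the results with explicit spline weights.

The map $K[\cdot]$ contains nothing trainable. Theorem 2.2 therefore also applies to a neural operator, simultaneously for all inputs whose output fields obey a common bound $\Lambda$.

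### 3.2 Pedagogic Example: A Plane Shear

Let $v=\mathbf e_1+\mathbf e_2$ and
$$U(x)=f(x_1-x_2)\,v\otimes v.\tag{4}$$
This field is divergence-free for every $f$. By (2), any diagonal potential for it satisfies
$$\iint_RU^{12}\,dx_1dx_2=-\big[\phi_{12}\big]_R\tag{5}$$
for each coordinate rectangle $R$ in an $(x_1,x_2)$-plane. Here $[\cdot]_R$ is the alternating sum over the four corners. Four evaluations of the potential thus compute an integral of $f$.

If $n\ge3$, the potential
$$K^{a3b3}=\tfrac12x_3^2\,U^{ab},\qquad a,b\in\{1,2\},$$
generates the same field with no integration. It uses the non-diagonal output $K^{1323}$. Theorem 2.2 extends this saving to fields that depend on all coordinates and are only approximately conservative.

### 3.3 Transfer of Approximation Rates

**Corollary 3.1.** *Let $n\ge3$, $1\le p\le\infty$ and $S\in L^p(Q)$. Suppose tanh networks $U_N$ of size at most $N$ satisfy*
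$$\|U_N-S\|_{L^p}+\|\operatorname{Div}U_N\|_{L^p}\le\varepsilon_N<1,\qquad\log_2\frac{2(1+\|U_N\|_*)}{\varepsilon_N}\le AN .$$
*Then RTNNs of size at most $C(1+A)N$ approximate $S$ within $C\varepsilon_N$ in $L^p(Q)$.*

*Conversely, every RTNN of size $N$ is a $C^2(Q)$ limit of unconstrained tanh networks of size at most $CN$.*

*Proof.* For the first statement, use Theorem 2.3 with $\delta=\varepsilon_N$. For the second, propagate first and second derivatives through the potential network, using $\tanh'=1-\tanh^2$. This computes $S_\theta$ by a circuit of size $O(N)$, to which Lemma A.5 applies. ∎

No smoothness class is assumed for $S$. Under the stated growth condition, any rate that soft-constrained networks achieve for error plus residual is also achieved by RTNNs.

### 3.4 Barotropic Euler Equations

Let a tanh network of size $N$ output a density $\rho$ and a velocity $u$ in at least two space dimensions. Let the pressure $\mathsf p(\rho)$ be a fixed polynomial, as for isothermal gas or shallow water. Put
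$$U=\begin{pmatrix}\rho&\rho u^\top\\ \rho u&\rho\,u\otimes u+\mathsf p(\rho)\mathrm I\end{pmatrix}.$$
Then $r=\operatorname{Div}U$ is the PINN residual in conservative form.

The proof of Theorem 2.3 applies to this $U$, since only a fixed number of products is appended to the network. It gives an RTNN of size $O(N+\ell)$ within $C\|r\|_{L^p}+\delta$ of $U$. The size constant now also depends on $\mathsf p$.

Suppose $\rho\ge\rho_0>0$ on $Q$, and $\|r\|_{L^\infty}+\delta$ is small relative to $\rho_0$. The deviatoric stress penalized in [15] vanishes on $U$, and it is a locally Lipschitz function of the tensor at positive density. Hence
$$\|\sigma_\theta^{\rm dev}\|_{L^2}\le C'\big(\|r\|_{L^2}+\delta\big),$$
where $C'$ also depends on $\rho_0$ and $\sup_Q|U|$.

### 3.5 Divergence-Free Vector Fields

**Corollary 3.2.** *For $n\ge3$, Theorems 2.2 and 2.3 also hold for vector fields $U$ and the architecture $v^a=\sum_b\partial_bA^{ab}$, $A=-A^\top$, of [23].*

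*Proof.* See Appendix A.4.

## 4 Discussion and Conclusion

On cubes of dimension at least three, exact conservation costs a constant factor in network size plus a logarithmic term. The error introduced is controlled by the residual of the soft-constrained network. Restricting to diagonal potentials preserves universality, but it destroys even polynomial simulation unless $\#\mathsf P\subseteq\mathsf{FP/poly}$. The number of outputs is therefore a poor guide to the size of a hard-constrained model.

**Limitations and Future Work.** These are results about representation, and they say nothing about what training finds. The constants are large and grow exponentially with $n$. The constructed potentials have large weights and rely on cancellations.

Estimate (3) does not control derivatives of $S_\theta-U$. It therefore does not cover viscous or energy residuals that differentiate $S_\theta$. We have also not shown that $\|\operatorname{Div}U\|_{L^p}$ can be replaced by the distance from $U$ to the DFSTs. Domains with holes, and prunings other than the diagonal one, remain open.

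## A Proofs

### A.1 Proof of Theorem 2.2

**Proof Outline.** We work on a fine lattice and smooth at the end.

- Lemma A.1 carries the conservation defect of each coarse cell out of the cube along a thin strut.
- Lemma A.2 splits the repaired field into exact DFSTs indexed by coarse cells.
- Lemma A.3 gives each piece a potential supported near that piece or on a family of hyperplanes reserved for it.
- Lemma A.4 identifies the few potentials present at a given point.

Lemmas A.1 and A.2 hold for every $n\ge2$. "Bounded" means bounded in terms of $n$.

#### A.1.1 Lattice Notation

On $\mathbb Z^n$ put $D_jg(z)=g(z)-g(z-\mathbf e_j)$. For lattice fields, define $\operatorname{Div}$ and $\mathcal B$ with $D_j$ in place of $\partial_j$. In one variable put $Ig(y)=\sum_{y'\le y}g(y')$ when the support of $g$ is bounded below. Then $DIg=g$.

Let $E_{aa}=\mathbf e_a\otimes\mathbf e_a$, and let $E_{ab}=\mathbf e_a\otimes\mathbf e_b+\mathbf e_b\otimes\mathbf e_a$ for $a\ne b$. We use two kinds of potentials.

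A diagonal potential $\phi=(\phi_{ab})$, with $\phi_{ab}=\phi_{ba}$, generates
$$\mathcal A\phi=\sum_{a<b}\mathcal A_{ab}\phi_{ab},\qquad\mathcal A_{ab}g=D_b^2g\,E_{aa}+D_a^2g\,E_{bb}-D_aD_bg\,E_{ab}.$$

For a direction $k$ and a symmetric block $T=(T^{ij})_{i,j\ne k}$, the potential $K^{ikjk}=T^{ij}$ generates the field $\mathcal C_kT$ with entries
$$(\mathcal C_kT)^{ij}=D_k^2T^{ij},\qquad(\mathcal C_kT)^{ik}=-\sum_jD_kD_jT^{ij},\qquad(\mathcal C_kT)^{kk}=\sum_{i,j}D_iD_jT^{ij}.$$
In particular, $\mathcal C_k(gE_{aa})=\mathcal A_{ak}g$.

**Scales.** Let $L\ge64$ be a power of two, and set
$$h=1/L,\qquad\mu=(2L)^n,\qquad M=2L\mu,\qquad\eta=h/M .$$
The lattice point $z$ represents $\eta z$, so a coarse cell has $M$ lattice points along each side. Put
$$\mathcal I=\{-8,\dots,L+8\}^n,\qquad\mathcal Q=\{-M,\dots,LM\}^n,\qquad\|g\|_{p,\mathcal Q}=\Big(\eta^n\sum_{z\in\mathcal Q}|g(z)|^p\Big)^{1/p},$$
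with the usual meaning for $p=\infty$.

**Short programs.** A *short program* performs a bounded number of the following operations:

- affine combinations with coefficients bounded by $L^C$;
- multiplications;
- floor divisions of an integer by a power of two, both bounded by $L^C$.

Integer comparisons and remainders are special cases. We run these programs on lattice points with $|z_j|\le32/\eta$.

**Coarse splines.** Put $\beta_0=\mathbf 1_{[0,M)}$ and $\beta_{m+1}=\beta_m*\beta_0/M$. Then $\beta_m\ge0$ is supported in $[0,(m+1)M)$ and has sum $M$. Its translates by $M\mathbb Z$ sum to one. Moreover,
$$D\beta_{m+1}=\big(\beta_m-\beta_m(\cdot-M)\big)/M .$$

For a list $\alpha$ of indices, let $m_j(\alpha)$ be the number of occurrences of $j$. Define
$$\psi_c^\alpha(z)=\prod_j\beta_{m_j(\alpha)}(z_j-Mc_j).$$
For all $a,b$, including $a=b$,
$$D_b\psi_c^{ab}=(\psi_c^a-\psi^a_{c+\mathbf e_b})/M.\tag{6}$$

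Choose symmetric matrices $u_c$ with $|u_c-U(hc)|\le h^2$ for $c\in\mathcal I$, and put $u_c=0$ otherwise. Exact samples are used everywhere except in Appendix A.3. Set
$$V=\sum_c\sum_{a\le b}u_c^{ab}\psi_c^{ab}E_{ab}.$$
By (6),
$$\operatorname{Div}V=\sum_{a,c}g_c^a\,\psi_c^a\,\mathbf e_a,\qquad g_c^a=\frac1M\sum_b\big(u_c^{ab}-u_{c-\mathbf e_b}^{ab}\big).$$

#### A.1.2 Removing the Defect with Struts

For each direction $a$, fix a direction $a'\ne a$. For $c\in\{-8,\dots,L+9\}^n$ put
$$o=\mu(c_a+16),\qquad\vartheta=\frac{o-(M-\mu)/2}{M},$$
$$\omega=\frac M\mu\Big[(1-\vartheta)\mathbf 1_{[o,o+\mu)}+\vartheta\,\mathbf 1_{[o-M,o-M+\mu)}\Big].$$
Here $8\le c_a+16\le2L-8$ and $|\vartheta|\le\frac12$.

The functions $\omega$ and $\beta_0$ have the same sum and the same first moment. Therefore $H=I^2(\beta_0-\omega)$ is supported in $[-M,M)$. Since $\sum|\beta_0-\omega|\le3M$, we have
$$|\omega|\le3L,\qquad|DH|\le3M,\qquad|H|\le6M^2.$$

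Let $\Theta=I\beta_1-\kappa M$, where $\kappa=1$ if $c_a\le-4$ and $\kappa=0$ otherwise. Define
$$W_c^a=\Theta\,\omega\,\zeta\,E_{aa}+\beta_1\,(DH)\,\zeta\,E_{aa'}-(D\beta_1)\,H\,\zeta\,E_{a'a'}.\tag{7}$$
In this formula:

- $\Theta$, $\beta_1$ and $D\beta_1$ are evaluated at $z_a-Mc_a$;
- $\omega$, $H$ and $DH$ are evaluated at $z_{a'}-Mc_{a'}$;
- $\zeta=\prod_{j\ne a,a'}\beta_0(z_j-Mc_j)$.

The last two terms of (7) are supported within distance $2M$ of $Mc$. The first is supported in the *strut* given by
$$\Big\lfloor\frac{z_{a'}\bmod M}{\mu}\Big\rfloor=c_a+16,\qquad\Big\lfloor\frac{z_{a'}}M\Big\rfloor\in\{c_{a'}-1,c_{a'}\},\qquad\Big\lfloor\frac{z_j}M\Big\rfloor=c_j\ \ (j\ne a,a').\tag{8}$$
The transverse position of a strut thus records the position $c_a$ of its source.

**Lemma A.1 (Repair).** *We have $\operatorname{Div}W_c^a=\psi_c^a\mathbf e_a$. If $\|U\|_*\le\Lambda$ with $\Lambda\ge1$, then $W=\sum_{a,c}g_c^aW_c^a$ satisfies*
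$$\|W\|_{p,\mathcal Q}\le C\big(\|\operatorname{Div}U\|_{L^p(Q)}+h\Lambda\big),\qquad1\le p\le\infty .$$

*Proof.* Row $a$ of the divergence is $\beta_1(\omega+D^2H)\zeta=\psi_c^a$. The two terms in row $a'$ cancel, and the other rows vanish.

If $c_a\le-4$, then $W_c^a$ vanishes for $z_a\ge-2M$. If $c_a>-4$, it vanishes for $z_a<Mc_a$. Together with the transverse supports, this shows that $W_c^a$ meets $\mathcal Q$ only when $c\in\{-3,\dots,L+1\}^n$. For such $c$, all samples in $g_c^a$ belong to $\mathcal I$. Taylor's formula gives
$$g_c^a=\eta\big[(\operatorname{Div}U)^a(hc)+O(h\Lambda)\big].$$
Since $|W_c^a|\le CLM=C/\eta$, it follows that
$$|g_c^aW_c^a|\le C\big(|\operatorname{Div}U(hc)|+h\Lambda\big).$$

The support of $W_c^a$ contains at most $C(L\mu M^{n-1}+M^n)\le CM^n$ points of $\mathcal Q$. By (8), each point lies in at most two struts of a given direction. The remaining parts of the supports also have bounded overlap. Hence
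$$\|W\|_{p,\mathcal Q}\le C\Big(h^n\sum_{c\in\{-3,\dots,L+1\}^n}\big(|\operatorname{Div}U(hc)|+h\Lambda\big)^p\Big)^{1/p},$$
with $C$ independent of $p$.

Each point $hc$ in this sum lies within $Ch$ of a coarse cell of $Q$, and each cell need only be used boundedly often. Since $\operatorname{Div}U$ is $C\Lambda$-Lipschitz, the claimed bound follows. ∎

#### A.1.3 Splitting into Conservative Pieces

For $c\in\mathcal I$ and $a<b$, define
$$Z_{c,aa}=\psi_c^{aa}E_{aa}-\tfrac1M\big(W_c^a-W^a_{c+\mathbf e_a}\big),$$
$$Z_{c,ab}=\psi_c^{ab}E_{ab}-\tfrac1M\big(W_c^a-W^a_{c+\mathbf e_b}\big)-\tfrac1M\big(W_c^b-W^b_{c+\mathbf e_a}\big).$$
By (6) and Lemma A.1, each piece is divergence-free on all of $\mathbb Z^n$. Also,
$$V-W=\sum_{c\in\mathcal I}\sum_{a\le b}u_c^{ab}Z_{c,ab}.\tag{9}$$
Each piece is supported in the block $\{-M\le z_j-Mc_j\le3M\text{ for all }j\}$ together with at most four struts. The sources of these struts are $c$ or a neighbour $c+\mathbf e_j$.

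Call a function of $z$, depending on $c$, *elementary* if it has the following form. It is a linear combination of boundedly many products $\prod_jg_j(z_j)$. Each $g_j$ is either $1$ or $I^m\mathbf 1_{\{\tau\}}$ with $m\ge0$ bounded. The coefficients and the integer knots $\tau$ are computed from $c$ by a short program.

For $m\ge1$,
$$I^m\mathbf 1_{\{\tau\}}(y)=\binom{y-\tau+m-1}{m-1}\mathbf 1_{y\ge\tau}.$$
So short programs evaluate these factors and their first two antidifferences.

**Lemma A.2 (Diagonal Potentials).** *Each $Z_{c,ab}$ equals $\mathcal A\phi_{c,ab}$ for a diagonal potential $\phi_{c,ab}$. All entries of both fields are elementary.*

*Proof.* Write $Z$ for the piece. Its entries are elementary by (7) and the definitions of $\beta_m$, $\omega$, $H$ and $\Theta$. Its off-diagonal entries have finite support.

Put $\phi_{ij}=-I_iI_jZ^{ij}$. Then $Z-\mathcal A\phi$ is diagonal and divergence-free. Its $(i,i)$ entry $F_i$ is therefore independent of $z_i$.

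Letting $z_i\to-\infty$ shows that $F_i$ is a combination of the terms $\kappa M\omega\zeta$ from (7). It is elementary and finitely supported in the other variables. Since $D_iF_i=0$,
$$\mathcal A_{ii'}(I_{i'}^2F_i)=F_iE_{ii}.$$
Adding $I_{i'}^2F_i$ to $\phi_{ii'}$ for each $i$ completes the potential. ∎

#### A.1.4 A Sparse Change of Gauge

The potentials of Lemma A.2 overlap heavily. The next lemma removes this overlap, and it is the only step that needs $n\ge3$.

**Lemma A.3 (Sparse Gauge).** *Let $n\ge3$, $t\in\mathbb Z$ and $Z=\mathcal A\phi$. There is a lattice potential $K$ with $\mathcal BK=Z$ such that $K(z)=0$ unless one of the following holds:*

- *$z$ is within sup-distance $\mu+2$ of $\operatorname{supp}Z$;*
- *$z_k\equiv t+1\pmod\mu$ for some $k\in\{1,2,3\}$.*

*If $\phi$ and $Z$ are elementary and $0\le t<\mu$, a short program computes $K(z)$ from $z$, $c$ and $t$.*

*Proof.* **Step 1: One variable.** Let $P$ be piecewise linear interpolation at the nodes $t+\mu\mathbb Z$. In this proof, $I$ denotes any right inverse of $D$. Put
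$$P^{(m)}=D^mPI^m\quad(m=0,1,2),\qquad G=(1-P)I^2 .$$
Since $P$ reproduces affine functions, these operators do not depend on the choice of antidifferences. Consequently,
$$P^{(m)}D^m=D^mP,\qquad D^2G=1-P^{(2)},\qquad GD^2=1-P.\tag{10}$$

If $g$ vanishes within distance $\mu+2$ of $y$, we may choose its antidifferences to vanish there too. Then $P^{(m)}g(y)=Gg(y)=0$. Each operator therefore enlarges supports by at most $\mu+2$.

Finally, $P^{(2)}g$ is the second backward difference of a piecewise linear function. It is supported on $t+1+\mu\mathbb Z$.

**Step 2: One direction.** Fix $k$, and let $G_k$ be $G$ acting in $z_k$. Define $\Pi_k$ componentwise: it applies $P^{(2-m)}$ in $z_k$ to a component in which the index $k$ occurs $m$ times. Thus it applies $P$ to $\phi_{ab}=K^{abab}$ if $k\in\{a,b\}$, and $P^{(2)}$ otherwise.

The first identity in (10) gives $\mathcal A\Pi_k\phi=\Pi_k\mathcal A\phi$. Write $Z^{[k]}$ for $Z$ with row and column $k$ deleted. We claim that
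$$Z=\mathcal A\Pi_k\phi+\mathcal C_k\big(G_kZ^{[k]}\big).\tag{11}$$
By linearity it suffices to take $Z=\mathcal A_{ab}g$.

- If $k\notin\{a,b\}$, then $G_kZ^{[k]}$ is divergence-free in the variables other than $z_k$. Hence $\mathcal C_k(G_kZ^{[k]})=D_k^2G_kZ=(1-P^{(2)})Z$, as required.
- If $k=b$, then $Z^{[k]}=D_k^2g\,E_{aa}$. Hence $G_kZ^{[k]}=(1-P)g\,E_{aa}$, and its image under $\mathcal C_k$ is $\mathcal A_{ak}(1-P)g$, as required.

The case $k=a$ is symmetric.

**Step 3: Three directions.** Applying (11) successively for $k=1,2,3$ gives
$$Z=\mathcal A(\Pi_3\Pi_2\Pi_1\phi)+\mathcal C_1\big(G_1Z^{[1]}\big)+\mathcal C_2\big(G_2(\Pi_1Z)^{[2]}\big)+\mathcal C_3\big(G_3(\Pi_2\Pi_1Z)^{[3]}\big).$$
Let $K$ be the sum of these four potentials. The last three are supported within sup-distance $\mu+2$ of $\operatorname{supp}Z$.

For the first, every pair $\{a,b\}$ omits some $k\in\{1,2,3\}$. Its component is therefore acted on by $P^{(2)}$ in $z_k$, and vanishes unless $z_k\equiv t+1\pmod\mu$.

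In each term, each variable is acted on by at most one of the operators $P^{(m)}$ and $G$. For an elementary factor, evaluating such an operator requires boundedly many values of its antidifferences. The nodes and interpolation weights are found by floor division by $\mu$. So a short program computes $K(z)$. ∎

#### A.1.5 Locating the Contributions

For $c\in\mathcal I$ put
$$t(c)=\sum_{j=1}^n(c_j+8)(2L)^{j-1}\in[0,\mu).$$
This map is injective, and its inverse is obtained by reading digits in base $2L$. Let $K_{c,ab}$ be the potential of $Z_{c,ab}$ given by Lemma A.3 with $t=t(c)$. Define
$$K=\sum_{c\in\mathcal I}\sum_{a\le b}u_c^{ab}K_{c,ab}.$$
By (9), $\mathcal BK=V-W$.

**Lemma A.4 (Bounded Overlap).** *A short program, together with a bounded number of requests for samples $u_c$, computes $K(z)$.*

*Proof.* Suppose $K_{c,ab}(z)\ne0$. One of three cases holds.

1. The point $z$ is near the block of $c$. Then $|c_j-\lfloor z_j/M\rfloor|\le5$ for all $j$.

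2. The point $z$ is near a strut of this piece, in some direction $i$. By (8), $|c_j-\lfloor z_j/M\rfloor|\le5$ for $j\ne i$, and
$$\big|c_i+16-\lfloor(z_{i'}\bmod M)/\mu\rfloor\big|\le3 .$$
There is no wrap-around modulo $M$, because the strut positions lie between $8$ and $2L-8$ in units of $\mu$.

3. We have $t(c)=(z_k-1)\bmod\mu$ for some $k\le3$. This determines $c$.

A short program therefore lists boundedly many candidates for $c$. It assigns weight zero to repetitions and to candidates outside $\mathcal I$. It then adds the terms $u_c^{ab}K_{c,ab}(z)$, using Lemma A.3. ∎

#### A.1.6 Combining the Lemmas to Prove Theorem 2.2

Let $B_m$ be the cardinal B-spline of degree $m$, supported in $[0,m+1]$. It is nonnegative, has integral one, and its integer translates sum to one. It satisfies $B_m'=B_{m-1}-B_{m-1}(\cdot-1)$ [6]. For a list of indices $\alpha$, put
$$\mathcal S^\alpha g(x)=\sum_zg(z)\prod_jB_{3+m_j(\alpha)}(x_j/\eta-z_j).$$
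Define
$$K[U]^{aibj}=\eta^2\,\mathcal S^{aibj}K^{aibj}.$$
This field is $C^2$ and has the symmetries of a potential. In its nonzero components the spline degrees are at most five. Each value involves at most $6^n$ lattice values, so Lemma A.4 proves assertion 1.

The derivative formula for B-splines gives
$$(\mathcal BK[U])^{ab}=\mathcal S^{ab}(\mathcal BK)^{ab}=\mathcal S^{ab}V^{ab}-\mathcal S^{ab}W^{ab}.\tag{12}$$

For $x\in Q$, only points of $\mathcal Q$ contribute. The value $\mathcal S^{ab}V^{ab}(x)$ is a convex combination of samples $u_c^{ab}$ with $|hc-x|\le Ch$. It therefore differs from $U^{ab}(x)$ by at most $Ch\Lambda$.

By Jensen's inequality, $\|\mathcal S^{ab}W^{ab}\|_{L^p(Q)}\le\|W\|_{p,\mathcal Q}$. Lemma A.1 now gives
$$\|\mathcal BK[U]-U\|_{L^p(Q)}\le C\|\operatorname{Div}U\|_{L^p(Q)}+Ch\Lambda.\tag{13}$$
Choose $L$ to be the least power of two, at least $64$, for which the last term is at most $\delta/2$. This proves assertion 2, and $\log L\le C\log_2(2\Lambda/\delta)$. ∎

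### A.2 Proof of Theorem 2.3

A *circuit* is a layered network whose units may use any of the activations $t$, $t^2$, $t_+^3$ and $\tanh t$. Products are obtained from squares by polarization. Identity units carry values between layers.

**Lemma A.5 (From Circuits to Tanh Networks).** *Let a circuit have size $s$ and depth $d$. Suppose that its weights, and all its intermediate values on a cube, are bounded by $R\ge2$. For $\varepsilon\in(0,1)$, it is within $\varepsilon$ in $C^2$ on that cube of a tanh network of size $Cs$ and depth $Cd$. The weights of that network are bounded by $(sR/\varepsilon)^{Cs^2}$.*

*Proof.* On $[-2R,2R]$, each activation and its first two derivatives are bounded and Lipschitz, with constants polynomial in $R$. By the chain rule, the first and second derivatives of all intermediate values are at most $(sR)^{Cs}$.

Perturb every activation by at most $\varepsilon'$ in $C^2([-2R,2R])$. The $C^2$ errors $e_i$ after layer $i$ then satisfy
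$$e_{i+1}\le(sR)^{Cs}(e_i+\varepsilon'),$$
as long as $e_i\le1/(sR)$. Thus $\varepsilon'=\varepsilon(sR)^{-Cs^2}$ suffices, with a suitable $C$.

As $\lambda\to\infty$, we have
$$\lambda\tanh(t/\lambda)\to t,\qquad\frac{\lambda^2\big[\tanh(1+t/\lambda)+\tanh(1-t/\lambda)-2\tanh1\big]}{\tanh''(1)}\to t^2,$$
$$\tfrac12t^3(1+\tanh\lambda t)\to t_+^3 .$$
Each error is $O(R^C/\lambda)$ in $C^2([-2R,2R])$. For the third limit, the error has the form $\lambda^{-3}\varphi(\lambda t)$ with $\varphi,\varphi',\varphi''$ bounded. That approximation is itself a fixed circuit in the other three activations.

Hence every activation can be replaced by a tanh block of fixed size, with weights polynomial in $R/\varepsilon'$. Pad the blocks to a common depth with approximate identities, and merge consecutive affine maps. ∎

**The floor circuit.** The function
$$\operatorname{st}(t)=\tfrac16\big[t_+^3-3(t-1)_+^3+3(t-2)_+^3-(t-3)_+^3\big]$$
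takes values in $[0,1]$. It equals $0$ for $t\le0$ and $1$ for $t\ge3$.

Given $|y|\le2^m$ and a margin $\varepsilon_0>0$, start from $y'=y+2^m$. For $i=m,\dots,0$, set
$$d_i=\operatorname{st}\big(3(y'-2^i)/\varepsilon_0\big),\qquad y'\leftarrow y'-2^id_i .$$
Put $\operatorname{fl}(y)=\sum_i2^id_i-2^m$.

This circuit has bounded width and depth $O(m)$. Its output lies in $[-2^m,2^m]$ for every real input. If $|y|\le2^m$ and $\operatorname{dist}(y,\mathbb Z)\ge\varepsilon_0$, the $d_i$ are exact binary digits and $\operatorname{fl}(y)=\lfloor y\rfloor$.

**Lemma A.6 (Spline Synthesis).** *Let $\eta=2^{-m}\le1/16$. Suppose a circuit $\Gamma$ of size $s$ and depth $d$ agrees with $g$ at the lattice points of $[-32/\eta,32/\eta]^n$. Suppose its weights, and its intermediate values on this whole box, are bounded by $R\geq 2$.*

*For degrees $k_j\in\{3,4,5\}$, the function*
$$\sum_zg(z)\prod_jB_{k_j}(x_j/\eta-z_j)$$
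*is computed exactly on $[-1,1]^n$ by a circuit of size $C(s+m)$ and depth $C(d+m)$. Its weights and intermediate values are bounded by $(R/\eta)^C$.*

*Proof.* Split the sum by residues $r\in\{0,\dots,15\}^n$ modulo $16$. For a fixed residue, use the floor circuit with margin $1/16$ to compute
$$y_j=\frac{x_j/\eta-r_j+4}{16},\qquad z_j=r_j+16\operatorname{fl}(y_j),$$
$$\chi_j=1-\operatorname{fl}(y_j+\tfrac18)+\operatorname{fl}(y_j-\tfrac18).$$
We claim that the contribution of this residue class equals
$$\Gamma(z)\prod_j\chi_j\,B_{k_j}(x_j/\eta-z_j).\tag{14}$$

A spline of this class can be nonzero only if every $y_j$ has fractional part in $[\frac14,\frac58]$. Its index is then $r_j+16\lfloor y_j\rfloor$. There are three cases.

- If some $y_j$ is within $1/16$ of $\mathbb Z$, then $\chi_j=0$.
- If some $y_j$ has distance between $1/16$ and $3/16$ from $\mathbb Z$, then $z_j$ is exact and its spline factor vanishes.
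- Otherwise all $z_j$ are exact and all $\chi_j=1$.

In the first two cases the true contribution also vanishes. So (14) is correct everywhere.

Each $B_k$ is a fixed linear combination of the functions $(t-i)^{k-3}(t-i)_+^3$. Only boundedly many values need to be carried past the floor circuits and the copies of $\Gamma$. The bounds follow. ∎

**Proof of Theorem 2.3.** Take $L$ as in Appendix A.1.6, so that $\log L=O(\ell)$. Implement the program of Lemma A.4 as a circuit.

- A floor division of an integer $z$ by a power of two $\nu$ is $\operatorname{fl}((z+\frac12)/\nu)$, with margin $1/(2\nu)$. It costs $O(\ell)$ units.
- A request for $u_c$ is a copy of $U$ evaluated at $hc$.
- Every other operation has bounded cost.

Only boundedly many values are stored at a time. The circuit therefore has size $O(N+\ell)$ and depth $O(d+\ell)$.

On real inputs in the required box, its intermediate values are at most $(NL2^w)^C$. Indeed, the floor circuits have bounded outputs, the hidden units of $U$ are bounded, and the remaining computation has bounded degree.

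Lemma A.6 gives a circuit computing $K[U]$ exactly on $Q$. Lemma A.5 gives a tanh network $K_\theta$ so close in $C^2(Q)$ that
$$\|\mathcal BK_\theta-\mathcal BK[U]\|_{L^\infty(Q)}\le\delta/2 .$$
Together with (13), this proves (3) with the stated size, depth and weight bounds. The field $\mathcal BK_\theta$ is an RTNN, so this last approximation does not affect its exact conservation. ∎

### A.3 Proofs of Theorem 2.4 and Proposition 2.5

We use two simulations.

*From Boolean circuits to networks.* A polynomial-size Boolean circuit acting on the digits of an integer can be implemented by a polynomial-size circuit in our sense. Extract the digits with the floor circuit, and implement NAND by $\operatorname{st}(3(2-x-y))$. All logical values stay in $[0,1]$ even on non-integer inputs. Lemmas A.5 and A.6 therefore apply with polynomial log-weights.

*From networks to Boolean circuits.* A tanh network of size $J$ with weights bounded by $2^J$ can be evaluated on a bounded cube, to error $2^{-m}$, by a Boolean circuit of size polynomial in $J+m$. Errors grow by at most $J2^J$ per layer. It therefore suffices to round weights and intermediate values to polynomially many bits. The function tanh is computable in time polynomial in the precision [4, 20].

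**(a) implies (b).** This is immediate.

**(b) implies (c).** After padding, a $\#\mathsf P$ function on inputs of a given length has the form
$$\gamma(y)=\#\{\xi\in\{0,1\}^m:\Phi(y,\xi)=1\},\qquad y\in\{0,1\}^m.$$
Here $m\ge2$ is polynomial in the input length, and $\Phi$ is a Boolean circuit of polynomial size. Identify bit strings with integers, and put $\eta=2^{-2m-3}$ and $\tau=2^m\eta$. Define
$$f(s)=\sum_{y,\xi}\Phi(y,\xi)\,B_3\big(s/\eta-2^{m+3}y-2^{m+1}-\xi\big).$$
The terms with a fixed $y$ are supported in $[8\tau y+2\tau,\,8\tau y+4\tau]$ and have total integral $\eta\gamma(y)$. For the rectangle $R_y=[8\tau y,8\tau(y+1)]\times[0,\tau]$, it follows that
$$\iint_{R_y}f(x_1-x_2)\,dx_1dx_2=\tau\eta\,\gamma(y).$$

Set $\delta=\tau\eta/8$. Lemmas A.5 and A.6, in one variable, give a tanh network $f_\theta$ within $\delta$ of $f$ on $[-1,1]$. Its size and log-weights are polynomial in $m$. Form $U$ from $f_\theta$ by (4). This is a tanh network with $\operatorname{Div}U=0$ identically.

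By (b), there is a diagonal RTNN of polynomial size and polynomial log-weights with $\|S_\theta-U\|_{L^1(Q)}\le\delta$. By Fubini's theorem, fix $(x_3,\dots,x_n)$ so that the $L^1$ error on the corresponding square is at most $\delta$. Then (2) gives, for every $y$,
$$\big|[\phi_{12}]_{R_y}+\tau\eta\,\gamma(y)\big|\le2\delta=\tau\eta/4 .$$

Evaluate the four corner values to accuracy $\tau\eta/32$ by Boolean circuits, hard-wiring rounded values of the weights and of $x_3,\dots,x_n$. The total error is less than $\tau\eta/2$, so rounding recovers $\gamma(y)$. Thus $\gamma\in\mathsf{FP/poly}$.

**(c) implies (a).** By (1), we can choose $\Lambda$ and $L$ with $\log L$ polynomial in $N+w+\log_2(2/\delta)$. Choose dyadic samples $u_c$, accurate to $h^2$, that a polynomial-size Boolean circuit computes from $c$. By (9) and Lemma A.2, the diagonal potential
$$\phi(z)=\sum_{c\in\mathcal I}\sum_{a\le b}u_c^{ab}\phi_{c,ab}(z)$$
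generates $V-W$.

The coefficients in Lemma A.2 are dyadic. After multiplication by a common power of two, each summand is an integer of polynomial length, computed from $(c,z)$ by a polynomial-size Boolean circuit.

The sum of the positive parts is a $\#\mathsf P$ function of $z$ and the description of that circuit. It counts the pairs $(c,i)$ with $0\le i$ and $i$ less than the summand. The same holds for the negative parts [9]. By (c), each component of $\phi(z)$ has a polynomial-size Boolean circuit.

Apply the spline synthesis of Appendix A.1.6 to $\phi$. Formulas (12) and (13) remain valid, since they use only that the lattice potential generates $V-W$. Lemmas A.5 and A.6 turn its diagonal components into a tanh network of polynomial size and polynomial log-weights. This proves (a). ∎

**Proof of Proposition 2.5.** We use the classical adversary argument for quadrature [12]. Run the rule on $U=0$ at the four corners of $[0,1]^2\times\{0\}$. It takes at most $4q$ samples.

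Divide $[0,\frac12]$ into $8q$ equal intervals. At least $4q$ of them contain no sampled value of $x_1-x_2$ in their interior. Place a smooth nonnegative bump of height $c\Lambda q^{-2}$ in each such interval, and let $f$ be their sum. For a small constant $c>0$, the field (4) satisfies $\|U\|_*\le\Lambda$. It vanishes at every sampled point, and
$$\iint_{[0,1]^2}U^{12}\ge C^{-1}\Lambda q^{-2}.$$

The rule returns the same four corner values for this field and for zero. Applying (5) to the two generated fields gives $C^{-1}\Lambda q^{-2}\le2\delta$. ∎

### A.4 Proof of Corollary 3.2

Keep the same scales and splines, and replace the tensor formulas as follows.

**Repair.** Set $V=\sum_{c,a}u_c^a\psi_c^a\mathbf e_a$. With $\psi_c=\prod_j\beta_0(z_j-Mc_j)$,
$$\operatorname{div}V=\sum_cg_c\psi_c,\qquad g_c=\frac1M\sum_a(u_c^a-u^a_{c-\mathbf e_a}).$$
Use struts only for $a=1$, $a'=2$. With $\Theta=I\beta_0-\kappa M$, put
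$$W_c=\Theta\,\omega\,\zeta\,\mathbf e_1+\beta_0\,(DH)\,\zeta\,\mathbf e_2 .$$
Then $\operatorname{div}W_c=\psi_c$. The size and support bounds of Lemma A.1 hold unchanged.

**Pieces.** The fields $Z=\psi_c^a\mathbf e_a-(W_c-W_{c+\mathbf e_a})/M$ are divergence-free. Put
$$\mathcal A_{ab}g=D_bg\,\mathbf e_a-D_ag\,\mathbf e_b .$$
Subtracting $\sum_{j\ge2}\mathcal A_{j1}(I_1Z^j)$ from $Z$ leaves a field $F\mathbf e_1$ with $D_1F=0$. This field equals $\mathcal A_{12}(I_2F)$. All these functions are elementary.

**Gauge.** Let $Pg(y)$ be the value of $g$ at the largest node of $t+1+\mu\mathbb Z$ not exceeding $y$. Put
$$P^{(1)}=DPI,\qquad G=(1-P)I .$$
Then $P^{(1)}D=DP$, $DG=1-P^{(1)}$ and $GD=1-P$. The output of $P^{(1)}$ is supported on the nodes.

Let $\Pi_k$ apply $P$ to components containing the index $k$ and $P^{(1)}$ to all others. Put $\mathcal C_kT=\sum_{j\ne k}\mathcal A_{jk}T^j$. The same two cases prove (11), so Lemmas A.3 and A.4 follow.

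**Smoothing.** Use the potential $\eta\,\mathcal S^{ab}A^{ab}$. Its divergence has components $\mathcal S^a(V-W)^a$. The error estimate and the network construction are then identical to those above. ∎
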